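\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\def\mR{{\mathbb R}}
\def\mX{{\mathbb X}}
\def\mY{{\mathbb Y}}
\def\mE{{\mathbb E}}
\def\fS{{\mathfrak S}}
\def\eps{\varepsilon}
\def\p{\partial}
\def\dif{{\rm d}}
\def\<{\langle}
\def\>{\rangle}
\allowdisplaybreaks

\begin{document}

\title[Finite Tie-Breaking in the Monge-Kantorovich Problem]
{Finite Tie-Breaking in the Monge-Kantorovich Problem and the Ma-Trudinger-Wang Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic Monge-Kantorovich problem is solved by selecting one optimal plan for each value of the parameter. We ask whether this selection can be made by finitely many secondary transport problems, or avoided by adding small finite dimensional noise to the cost. Suppose that the cost has an invertible mixed Hessian. If it is $C^2$ and the dimension is at least three, or if it is $C^4$, the dimension is two and the weak Ma-Trudinger-Wang condition fails, then neither method works for all marginals. Given finitely many continuous functions, we construct finitely supported marginals whose optimal plans form a segment on which each of these functions has constant integral. Conversely, in dimension two the weak Ma-Trudinger-Wang condition implies that, locally, one secondary cost selects a unique plan for all marginals.
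\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\mX,\mY$ be nonempty open subsets of $\mR^d$ and $c:\mX\times\mY\to\mR$ a continuous cost function. For compactly supported probability measures $\mu$ on $\mX$ and $\nu$ on $\mY$, write $\Pi(\mu,\nu)$ for the set of transference plans with these marginals, and
$$
\Pi_0=\Pi_0(c,\mu,\nu):=\operatorname*{argmin}_{\pi\in\Pi(\mu,\nu)}\int c\,\dif\pi
$$
for the compact convex set of optimal ones.

In the stochastic problem the data depend on a point $\omega$ of a probability space, and one minimizes $\mE\int c(\omega)\dif\pi_\omega$ over probability kernels with $\pi_\omega\in\Pi(\mu_\omega,\nu_\omega)$. Zhang \cite[Theorem 1.1]{Zh} solved this problem for continuous costs on Polish spaces, under an integrability assumption, by choosing an element of $\Pi_0(c(\omega),\mu_\omega,\nu_\omega)$ with a measurable selection theorem. Less regular costs were treated later by Bogachev and Malofeev \cite{Bo-Ma} and by Toneian \cite{To}. We study how far such results can be improved by making the choice explicit or unnecessary.

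There are two standard devices. The first is to solve secondary transport problems, as in the work of Ambrosio and Pratelli \cite{Am-Pr} on the distance cost. Given continuous functions $f_1,f_2,\dots$ on $\mX\times\mY$, put
\begin{equation}\label{Lex}
\Pi_j:=\operatorname*{argmin}_{\pi\in\Pi_{j-1}}\int f_j\,\dif\pi,\qquad j\geq1.
\end{equation}
The second is to pass to a stochastic cost $c+\sum_j\theta_j(\omega)f_j$, in the hope that its optimal plan is almost surely unique.

With infinitely many functions, uniqueness is easy to obtain. If $(f_j)$ is dense for locally uniform convergence, then $\bigcap_j\Pi_j$ is a singleton for all marginals. Likewise, for fixed marginals a generic cost has only one optimal plan; see McCann and Rifford \cite[Appendix A]{Mc-Ri}, who credit this to Levin. Other uniqueness theorems require one marginal to be regular, or close to regular (cf. \cite[Chapter 10]{Vi} and \cite{Ah-Ki-Mc,Mc-Ri,Fo}). Our question is whether \emph{finitely many} functions, fixed in advance, can serve for \emph{all} marginals. We have not found a lower bound of this kind in the literature.

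Put $b:=-c$. We call $c$ \emph{nondegenerate} if it is $C^2$ and the matrix $B_{x,y}:=(\p_{x_i}\p_{y_j}b(x,y))$ is everywhere invertible. We write $B_{x,y}(u,w):=\<u,B_{x,y}w\>$. If $c$ is also $C^4$, define a curve $y_t$ through $y$ by $\nabla_xb(x,y_t)=\nabla_xb(x,y)+tB_{x,y}w$, and put
$$
\fS_{x,y}(u,w):=\frac{\dif^2}{\dif t^2}\Big|_{t=0}\nabla_x^2b(x,y_t)(u,u).
$$
This is continuous, quadratic in each of $u$ and $w$, and equal to $\p_s^2\p_t^2b(x_s,y_t)|_{s=t=0}$ for any $C^2$ curve $x_s$ through $x$ with velocity $u$. The weak Ma-Trudinger-Wang condition, known from the regularity theory of optimal maps \cite{MTW,Lo}, reads
\begin{equation}\tag{MTW}
\fS_{x,y}(u,w)\geq0\quad\mbox{whenever}\quad B_{x,y}(u,w)=0.
\end{equation}
We shall use the following two hypotheses:
\begin{itemize}
\item[(H1)] $c$ is nondegenerate and $d\geq3$;
\item[(H2)] $c$ is nondegenerate and $C^4$, $d=2$, and (MTW) fails at some point.
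\end{itemize}

The first theorem is the lower bound.

\begin{theorem}\label{Main}
Assume (H1) or (H2), and let $f_1,\dots,f_k$ be continuous functions on $\mX\times\mY$. Then there exist uniform distributions $\mu,\nu$ on finite sets, two distinct plans $\pi^+,\pi^-\in\Pi(\mu,\nu)$ induced by bijections, and $\delta>0$, such that
$$
\int f_j\,\dif\pi^+=\int f_j\,\dif\pi^-,\qquad j=1,\dots,k,
$$
and for every $\theta\in\mR^k$ with $|\theta|<\delta$,
$$
\Pi_0\Big(c+\sum_j\theta_jf_j,\mu,\nu\Big)=\big\{t\pi^++(1-t)\pi^-:0\leq t\leq1\big\}.
$$
In particular, for these marginals $\Pi_k=\Pi_0$ in (\ref{Lex}), and this set is not a singleton.
\end{theorem}

\begin{remark}
The marginals depend on the $f_j$, as they must. The theorem concerns linear secondary criteria only: a continuous strictly convex functional of $\pi$ has just one minimizer on $\Pi_0$.
\end{remark}

The second theorem shows that finite dimensional randomness does not turn the existence statement of \cite{Zh} into uniqueness, however smooth its law may be.

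\begin{theorem}\label{Main2}
Let $E$ be a finite dimensional space of continuous functions on $\mX\times\mY$, and $c(\omega)$ an integrable random element of $E$. Suppose that the support of its law contains a cost satisfying (H1) or (H2). Then, for some deterministic finitely supported marginals, there are two stochastic optimal transference plans which differ with positive probability.
\end{theorem}

The third theorem shows that, locally, (H1) and (H2) are the only obstructions.

\begin{theorem}\label{Main3}
For a nondegenerate $C^4$ cost $c$, the following are equivalent:

(a) either $d=1$, or $d=2$ and (MTW) holds on $\mX\times\mY$;

(b) for each point of $\mX\times\mY$ there are a neighbourhood $U\times W$ and a bilinear function $f_1$ such that $\Pi_1$ is a singleton for all $\mu,\nu$ with compact supports in $U,W$;

(c) for each point of $\mX\times\mY$ there are a neighbourhood $U\times W$ and finitely many continuous functions $f_1,\dots,f_k$ on it such that $\Pi_k$ is a singleton for all $\mu,\nu$ with finite supports in $U,W$.
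\end{theorem}

The plans $\pi^\pm$ will be the two perfect matchings of one long cycle; for the role of cycles in non-uniqueness, see \cite{Mc-Ri}. Our cycle bounds a thin ribbon, so that $\int f_j\dif(\pi^+-\pi^-)$ nearly vanishes. Widening the ribbon at many places gives parameters with which to make it vanish exactly. The sign of each such contribution can be reversed by a half twist of the ribbon, and (H1) or (H2) is what permits a half twist.

Section 2 contains the lemmas, and Section 3 the proofs of the three theorems. In Section 4 we apply them to powers of a distance.

\section{Preliminaries}

We begin with a lemma on sums of curves, in the spirit of the Shapley-Folkman lemma. The truncation in its proof imitates the reweighting of matrix rows in \cite{Co}.

\begin{lemma}\label{Zero}
For each $k\geq1$ there is an integer $M$ with the following property. Let $g_1,\dots,g_m:[0,1]\to\mR^k$ be continuous, with $g_j(0)=0$, and suppose that their ranges span $\mR^k$ even after any $M$ of them are removed. Then there are signs $\sigma_j\in\{\pm1\}$ such that every continuous $G:[0,1]^m\to\mR^k$ which is uniformly close enough to $\sum_j\sigma_jg_j(t_j)$ has a zero.
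\end{lemma}

\begin{proof}
Put $\eps=k/M$, $K_j(s)=\mathrm{conv}(\pm g_j([0,s]))$ and $Z(t)=\sum_jK_j(t_j)$. Every norm on $\mR^k$ has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals $\ell_i$ have norm one. If the unit ball contains $Z(t)$ and $z_j\in K_j(t_j)$, then $\sum_j|\ell_i(z_j)|\leq1$ by symmetry. Summing over $i$ gives
\begin{equation}\label{Au}
\sum_jr_j\leq k,\qquad\mbox{where}\quad r_j:=\max_{z\in K_j(t_j)}\|z\|.
\end{equation}

Let $D_\rho$ be the closed Euclidean ball of radius $\rho>0$. The set of $t\in[0,1]^m$ such that $K_j(t_j)\subset\eps(Z(t)+D_\rho)$ for all $j$ is compact and contains $0$. Take a point of this set maximizing $\sum_jt_j$, and use the norm with unit ball $Z(t)+D_\rho$. If $t_j<1$, then $r_j=\eps$, since otherwise $t_j$ could be increased. By (\ref{Au}), at most $M$ coordinates of $t$ are less than one.

Letting $\rho\to0$ along a subsequence, we obtain $t^*$, with at most $M$ coordinates less than one, such that $K_j(t_j^*)\subset\eps Z(t^*)$ for all $j$. By the spanning assumption, $Z(t^*)$ is the unit ball of a norm. For this norm $r_j\leq\eps$, so that $\sum_jr_j^2\leq k^2/M$. We take coordinates in an Auerbach basis $e_1,\dots,e_k$ of this norm. Then $|z|_\infty\leq\|z\|$.

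Write each $u\in\{\pm e_1,\dots,\pm e_k\}$ as $\sum_ju^{(j)}$ with $u^{(j)}\in K_j(t_j^*)$, and let $L=12k^2$. Independently for each $j$, draw a uniform label $(u,l)$ with $1\leq l\leq L$, and then a random point $z_j\in\pm g_j([0,t_j^*])$ with mean $u^{(j)}$. Let $I_{u,l}$ be the set of indices with label $(u,l)$. The sum of the $z_j$ over $I_{u,l}$ has mean $u/(2kL)$, and the sum of the $r_j$ has mean at most $1/(2L)$. Every coordinate of these sums has variance at most $k^2/M$. If $M$ is large in terms of $k$, Chebyshev's inequality gives an outcome with
$$
\Big|\sum_{j\in I_{u,l}}z_j-\frac u{2kL}\Big|_\infty\leq\frac1{L^2},\qquad\sum_{j\in I_{u,l}}r_j\leq\frac1L\qquad\mbox{for all }u,l.
$$

Write $z_j=\sigma_jg_j(s_j)$ with $s_j\leq t_j^*$. For $\theta\in[-1,1]^k$ and $j\in I_{\pm e_i,l}$, put
$$
t_j(\theta)=s_j\min\{1,(\pm L\theta_i-l+1)^+\}.
$$
For each $i$, exactly $\lfloor L|\theta_i|\rfloor$ of the sets $I_{\pm e_i,l}$ are used in full, and at most one in part. Hence
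$$
\Big|\sum_j\sigma_jg_j(t_j(\theta))-\frac\theta{2k}\Big|_\infty\leq\frac{3k}L=\frac1{4k}.
$$
If $|G-\sum_j\sigma_jg_j|_\infty\leq1/(4k)$, then $\theta\mapsto\theta-2kG(t(\theta))$ maps $[-1,1]^k$ into itself. Brouwer's theorem gives a zero of $G$.
\end{proof}

In the rest of this section $c$ is nondegenerate and $d\geq2$. A \emph{box} is a product $U\times W$ of open balls, with compact closure in $\mX\times\mY$, on which the maps $y\mapsto\nabla_xb(x,y)$ and $x\mapsto\nabla_yb(x,y)$ are injective. All sufficiently small products of balls about a given point are boxes. A function is \emph{trivial} on a box if it has the form $\lambda b(x,y)+\alpha(x)+\beta(y)$ there, with $\lambda\in\mR$.

For a triple $T=(x,y,x')\in U\times W\times U$ with $x\neq x'$, the set
$$
\Lambda(T):=\{z\in W:b(x,z)-b(x',z)=b(x,y)-b(x',y)\}
$$
is a hypersurface. We call $T$ \emph{active} for a function $g$ if $g(x,\cdot)-g(x',\cdot)$ is constant on no neighbourhood of $y$ in $\Lambda(T)$. This notion is symmetric in $x$ and $x'$.

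\begin{lemma}\label{Active}
Let $g$ be continuous on a box $U\times W$ and trivial on no sub-box. Then every open dense set $O\subset U\times W\times U$ contains a triple which is active for $g$.
\end{lemma}

\begin{proof}
Suppose not. For $x_1,x_2,x_3\in U$ write $b_i=b(x_i,\cdot)$ and $g_i=g(x_i,\cdot)$. Since $x\mapsto\nabla_yb(x,y)$ is open and $d\geq2$, there are balls $U_1,U_2,U_3,W'$ such that, for $x_i\in U_i$ and $y\in W'$, the vectors $\nabla(b_1-b_2)(y)$ and $\nabla(b_2-b_3)(y)$ are independent, and $(x_i,y,x_l)\in O$ for all $i<l$.

None of these triples is active. So, near any point of $W'$, we have $g_i-g_l=\Phi_{il}(b_i-b_l)$ with $\Phi_{il}$ continuous. By the independence,
$$
\Phi_{12}(s)+\Phi_{23}(t)=\Phi_{13}(s+t)
$$
on an open rectangle. Thus $\Phi_{12}'(s)=\Phi_{23}'(t)$ as distributions, and both functions are locally affine with a common slope $\lambda$. This slope is constant on the connected set $W'$, and it is determined by $x_2,x_3$. Fixing these two points and varying $x_1$, we get
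$$
g(x_1,y)=\lambda b(x_1,y)+\alpha(x_1)+(g_2-\lambda b_2)(y)
$$
on $U_1\times W'$, a contradiction.
\end{proof}

\begin{definition}
A chain in a box $U\times W$ is a sequence $v_0,\dots,v_N$, $N\geq2$, with $v_i\in U$ for even $i$, $v_i\in W$ for odd $i$, and $v_i\neq v_{i+2}$. For indices of opposite parity, $b(v_i,v_l)$ and similar expressions are read with the arguments in the appropriate order. The weights $a_i$ and the slacks $S_{il}$ are defined by
$$
a_0=0,\qquad a_i+a_{i+1}=b(v_i,v_{i+1}),\qquad S_{il}=a_i+a_l-b(v_i,v_l).
$$
The chain is strict if $S_{il}>0$ whenever $l-i$ is odd and at least three.
\end{definition}

Strictness is an open condition. Let $B_i$ be the mixed Hessian of $b(v_i,v_{i+1})$, with rows corresponding to $v_i$, and put
\begin{align*}
p_i&:=\nabla_{v_i}\big[b(v_i,v_{i+1})-b(v_i,v_{i-1})\big]\neq0,&&1\leq i\leq N-1,\\
\kappa_i&:=\<p_{i+1},B_i^{-1}p_i\>,&&1\leq i\leq N-2.
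\end{align*}
The form $B_i$ is a nondegenerate pairing of $p_i^\perp$ with $p_{i+1}^\perp$ if and only if $\kappa_i\neq0$. The number $\kappa_i$ is a continuous function of $v_{i-1},\dots,v_{i+2}$. By the nondegeneracy of $c$, its gradients with respect to $v_{i-1}$ and to $v_{i+2}$ are both nonzero.

\begin{lemma}\label{Chain}
Let $v_0,\dots,v_N$ be a strict chain in a box.

(i) It can be prolonged to a strict chain $v_0,\dots,v_{N+1}$.

(ii) If $N$ is odd and $g$ is as in Lemma \ref{Active}, there is a strict chain $v_0,\dots,v_{N-2},x,y,x'$ with $(x,y,x')$ active for $g$.

(iii) If $N$ is even, $c$ is $C^4$ and (MTW) fails at $(v_N,v_{N-1})$, there is a strict chain $v_0,\dots,v_{N-2},y',x,y,x'$ with $\kappa_N=0$.

(iv) An arbitrarily small perturbation of the chain gives prescribed nonzero signs to those $\kappa_i$ which vanish, and preserves the signs of the others.
\end{lemma}

\begin{proof}
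(i) As $v_{N+1}\to v_{N-1}$, we have $S_{i,N+1}\to S_{i,N-1}>0$ for $i\leq N-4$. The remaining new slack is
\begin{equation}\label{Sl}
S_{N-2,N+1}=h(v_{N+1})-h(v_{N-1}),\qquad h:=b(v_N,\cdot)-b(v_{N-2},\cdot).
\end{equation}
It can be made positive, because $\nabla h\neq0$.

(ii) Let $U'\times W'$ be a small box about $(v_{N-1},v_N)$. For $(x,y,x')\in U'\times W'\times U'$, all the required slacks are positive by continuity, except possibly
$$
\Delta=b(x,v_{N-2})+b(x',y)-b(x,y)-b(x',v_{N-2}).
$$
Since $\nabla_{x'}\Delta\neq0$, the set $\{\Delta\neq0\}$ is open and dense. By Lemma \ref{Active} it contains an active triple. Exchanging $x$ and $x'$ if necessary, we have $\Delta>0$.

(iii) Put $(x,y)=(v_N,v_{N-1})$ and $B=B_{x,y}$. Choose $u,w$ with $B(u,w)=0$ and $\fS_{x,y}(u,w)<0$. After perturbing this pair we also have $\<\nabla h(y),w\>\neq0$, with $h$ as in (\ref{Sl}). Define curves by
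$$
\nabla_yb(x_s,y)=\nabla_yb(x,y)+sB^Tu,\qquad\nabla_xb(x,y_t)=\nabla_xb(x,y)+tBw.
$$
For small $t$ of the right sign, $h(y)>h(y_t)$. As in (i), the chain $v_0,\dots,v_{N-2},y_t,x,y$ is then strict. When we append $x_s$ with $s$ small, the only slack in doubt is $-F(s,t)$, where
$$
F(s,t)=b(x_s,y_t)-b(x_s,y)-b(x,y_t)+b(x,y).
$$
Since $B(u,w)=0$, both $F$ and $\p_sF$ vanish at $s=0$, and both $F$ and $\p_tF$ vanish at $t=0$. Taylor's formula in each variable gives
$$
F(s,t)=\tfrac14s^2t^2\big(\fS_{x,y}(u,w)+o(1)\big)<0
$$
for small nonzero $s,t$. Take $y'=y_t$ and $x'=x_s$. In the new chain $p_N=-tBw$ and $p_{N+1}=sB^Tu$, so that $\kappa_N=-stB(u,w)=0$.

(iv) Treat the vanishing $\kappa_i$ in decreasing order of $i$, each time by moving $v_{i+2}$. This does not affect $\kappa_l$ for $l<i$, and a small enough move preserves all nonzero signs.
\end{proof}

A \emph{framing} of a chain is a family of vectors $\zeta_i\in p_i^\perp$, $1\leq i\leq N-1$, with $B_i(\zeta_i,\zeta_{i+1})>0$ for $1\leq i\leq N-2$. It allows us to thicken the chain into a ribbon.

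\begin{lemma}\label{Ribbon}
Given a framed chain $v$, there is a $C^1$ family of chains $v(s)$, with weights $a_i(s)$, such that $v(0)=v$, $\dot v_i(0)=\zeta_i$ for $1\leq i\leq N-1$, and $v_0,v_N,a_0,a_N$ do not depend on $s$. Moreover, for $1\leq i\leq N-2$ and small $s\neq s'$,
\begin{equation}\label{Cross}
a_i(s)+a_{i+1}(s')>b(v_i(s),v_{i+1}(s')).
\end{equation}
\end{lemma}

\begin{proof}
Keep $v_0,v_N$ fixed, and solve the differential equation in which $\dot v_i$ is the orthogonal projection of $\zeta_i$ onto $p_i(v(s))^\perp$. Since $\<p_i,\dot v_i\>=0$, induction on $i$ gives
$$
\dot a_i=\<\nabla_{v_i}b(v_i,v_l),\dot v_i\>
$$
for each neighbour $l=i\pm1$. In particular, $\dot a_N=0$. With $\beta(r,r')=b(v_i(r),v_{i+1}(r'))$, the difference between the two sides of (\ref{Cross}) equals
$$
\int_{s'}^s\big[\p_1\beta(r,r)-\p_1\beta(r,s')\big]\dif r=\int_{s'}^s\!\int_{s'}^r\p_1\p_2\beta(r,r')\,\dif r'\dif r.
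$$
This is positive, because $\p_1\p_2\beta(0,0)=B_i(\zeta_i,\zeta_{i+1})>0$.
\end{proof}

For Theorem \ref{Main3} we need a local form of Loeper's maximum principle \cite{Lo}. We include the known argument (cf. \cite{Ki-Mc} and \cite[Chapter 12]{Vi}). Denote by $[x,x']_y$ the arc $(x_s)_{0\leq s\leq1}$ from $x$ to $x'$ along which $\nabla_yb(x_s,y)$ is affine in $s$. For $x\neq x'$ it is regular and injective.

\begin{lemma}\label{Max}
Assume that $c$ is $C^4$ and satisfies (MTW). Every box $U_1\times W_1$ contains a concentric box $U\times W$ with the following property. For $x,x'\in U$ and $y,y'\in W$, the arc $[x,x']_y$ exists in $U_1$, and $h(s)=b(x_s,y')-b(x_s,y)$ is either constant, or strictly less than $\max\{h(0),h(1)\}$ on $(0,1)$.
\end{lemma}

\begin{proof}
If $U,W$ are small, the inverse function theorem provides the arcs $[x,x']_y$ in $U_1$. For each fixed $s$ it also provides an arc $(y_t)$ in $W_1$ from $y$ to $y'$ along which $\nabla_xb(x_s,y_t)$ is affine in $t$. Put $H(t)=\p_r^2b(x_r,y_t)|_{r=s}$. Then $H'(0)=0$, and so
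$$
h''(s)=H(1)-H(0)=\int_0^1(1-t)\,\fS_{x_s,y_t}(\dot x_s,\dot y_t)\,\dif t.
$$
Projecting $w$ onto the kernel of $B(u,\cdot)$, we see from (MTW) that $\fS(u,w)\geq-C|u||w||B(u,w)|$. Since $B_{x_s,y_t}(\dot x_s,\dot y_t)=h'(s)$, it follows that $h''\geq-C'|h'|$. The strong maximum principle gives the result.
\end{proof}

\section{Proofs of Main Theorems}

\begin{proof}[Proof of Theorem \ref{Main}]
The proof has six steps.

{\bf (Step 1):} We remove the trivial functions. Start from any box under (H1), and from a box on which (MTW) fails everywhere under (H2). Put $f=(f_1,\dots,f_k)$. For each sub-box, consider the linear space of those $\ell\in\mR^k$ for which $\<\ell,f\>$ is trivial on it. Choose a sub-box $U\times W$ for which this space has maximal dimension. The space is then the same for all smaller boxes.

From now on we work in $U\times W$. A trivial function has the same integral under any two optimal plans with the same marginals. After a linear change of $f$, we may therefore discard the trivial components, and assume that $\<\ell,f\>$ is trivial on no sub-box when $\ell\neq0$. Let $M$ be as in Lemma \ref{Zero}, and put $m=k(M+1)$. If no component remains, take $m=0$; any cycle constructed in Step 5 will then do.

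{\bf (Step 2):} We construct a chain. For $T=(x,y,x')$ and $z\in\Lambda(T)$, put
$$
g_T(z)=f(x,z)-f(x',z)-f(x,y)+f(x',y).
$$
The linear spans of the values of $g_T$ on shrinking neighbourhoods of $y$ stabilize at a subspace $V_T\subset\mR^k$. The triple $T$ is active for $\<\ell,f\>$ exactly when $\ell$ is not orthogonal to $V_T$.

Start from any chain with $N=2$, and apply Lemma \ref{Chain} (ii) $m$ times. Under (H2), apply (iii) between any two consecutive applications of (ii). Before each of these operations, and at the end, add at least six vertices by (i), so that the earlier operations are not disturbed. We obtain a strict chain $v_0,\dots,v_N$ with marked triples
$$
T_j=(v_{i_j-1},v_{i_j},v_{i_j+1}),\qquad i_j\mbox{ odd},\quad j=1,\dots,m.
$$
Under (H2), some $\kappa_l$ vanishes between any two consecutive marked triples.

The triples are produced in $M+1$ groups of $k$. Within a group, choose each time $\ell\neq0$ orthogonal to the vectors already selected, apply (ii) to $\<\ell,f\>$, and select a vector of $V_{T_j}$ not orthogonal to $\ell$. The vectors selected in each group then form a basis of $\mR^k$.

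Finally, move the vertices $v_{i_j\pm2}$ slightly, so that $\kappa_{i_j-1}$ and $\kappa_{i_j}$ are nonzero. This changes neither the marked triples nor the zeros produced by (iii).

{\bf (Step 3):} We attach a curve to each marked triple. Fix $j$ and write $i=i_j$. For a small vector $e\in p_i^\perp$, the implicit function theorem gives a curve
\begin{equation}\label{Curve}
\gamma(t)=v_i+te+\lambda(t)p_i\in\Lambda(T_j),\qquad0\leq t\leq1,\quad\lambda(0)=0.
\end{equation}
We have $\dot\gamma=e+o(|e|)$ uniformly, and the endpoints $\gamma(1)$ fill a neighbourhood of $v_i$ in $\Lambda(T_j)$. Replacing $v_i$ by $\gamma(t)$ changes no weight other than $a_i$, and it preserves strictness if $e$ is small.

Since $\kappa_{i-1},\kappa_i\neq0$, there are $\xi^\pm\in p_{i\pm1}^\perp$ with $B_{v_{i\pm1},v_i}(\xi^\pm,\cdot)=\<e,\cdot\>$ on $p_i^\perp$. They satisfy $|\xi^\pm|=O(|e|)$. Hence, for all small $e\neq0$,
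\begin{equation}\label{Pos}
B_{v_{i\pm1},\gamma(t)}(\xi^\pm,\dot\gamma(t))=|e|^2+o(|e|^2)>0,\qquad0\leq t\leq1.
\end{equation}

By Step 2 and the multilinearity of the determinant, we can choose arbitrarily small vectors $e_j$, with curves $\gamma_j$ and vectors $\xi_j^\pm$, so that the $g_{T_j}(\gamma_j(1))$ form a basis within each group. Removing $M$ curves leaves one group intact. Thus Lemma \ref{Zero} applies to $g_j=g_{T_j}\circ\gamma_j$. Fix the resulting signs $\sigma_j$.

Keeping the vectors $e_j$ and $p_{i_j}$ in (\ref{Curve}) fixed, we obtain in the same way a curve in $\Lambda(T)$ for every triple $T$ near $T_j$. It starts at the middle point of $T$ and depends continuously on $T$ in the $C^1$ norm.

{\bf (Step 4):} We realize the signs by a framing. Perturb the chain by Lemma \ref{Chain} (iv), so that no $\kappa_l$ vanishes. For $i=i_j$, let $\zeta_{i-1},\zeta_i,\zeta_{i+1}$ be the projections of
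$$
\sigma_j\xi_j^-,\qquad\sigma_je_j,\qquad\sigma_j\xi_j^+
$$
onto the new spaces $p_{i-1}^\perp,p_i^\perp,p_{i+1}^\perp$. For a small perturbation, the two framing inequalities between these vectors hold.

Given $\zeta_l\neq0$, the admissible vectors at a neighbouring interior vertex form an open half-space. So the framing extends from the first and last marked triples to the ends of the chain. It remains to join consecutive marked triples.

Under (H1) the spaces $p_l^\perp$ have dimension at least two, and any nonzero $\zeta_l$ can be joined to any nonzero $\zeta_{l+3}$. Indeed, choose $\zeta_{l+1}$ in its half-space so that the functionals $B_{l+1}(\zeta_{l+1},\cdot)$ and $B_{l+2}(\cdot,\zeta_{l+3})$ on $p_{l+2}^\perp$ are independent. Then choose $\zeta_{l+2}$ at which both are positive.

Under (H2), let $R$ be the rotation by a right angle. Each $\zeta_l$ must be a multiple of $Rp_l$, and
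$$
B_l(Rp_l,Rp_{l+1})=\kappa_l\det B_l.
$$
Two prescribed vectors can therefore be joined exactly when the product of the intermediate numbers $\kappa_l\det B_l$ has a prescribed sign. One of these numbers vanished before the perturbation, and Lemma \ref{Chain} (iv) lets us choose its sign.

In both cases we obtain framed strict chains arbitrarily close to the chain of Step 2.

{\bf (Step 5):} We construct the cycle. Let $v(s)$ be given by Lemma \ref{Ribbon} for such a framed chain. For small $\eps>0$, put $v_i^\pm=v_i(\pm\eps)$, with weights $a_i(\pm\eps)$. The two strands have the same endpoints with the same weights, so they form a weighted cycle
$$
v_0,\ v_1^+,\ \dots,\ v_{N-1}^+,\ v_N,\ v_{N-1}^-,\ \dots,\ v_1^-,\ v_0.
$$
Let $\tilde\gamma_j$ be the curve attached in Step 3 to the $j$-th marked triple of the strand with sign $\sigma_j$. For $t\in[0,1]^m$, replace the middle vertex of this triple by $\tilde\gamma_j(t_j)$, and give it the weight which keeps both adjacent slacks equal to zero.

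All edges of the cycle have zero slack. We claim that every other pair of vertices of opposite parity has positive slack, for every $t$, provided first the perturbation in Step 4 and then $\eps$ are small.

If the two indices differ by at least three, this follows from Step 3 and continuity. If they differ by one, the vertices are interior vertices of opposite strands, and (\ref{Cross}) gives the claim at $t=0$. The only such slacks which depend on $t$ are those between $\tilde\gamma_j(t_j)$ and $v_l(-\sigma_j\eps)$, where $l=i_j\pm1$. Up to a constant, this slack is
$$
b\big(v_l(\sigma_j\eps),\tilde\gamma_j(t_j)\big)-b\big(v_l(-\sigma_j\eps),\tilde\gamma_j(t_j)\big).
$$
Its derivative with respect to $t_j$ is
$$
\int_{-\eps}^\eps B_{v_l(s),\tilde\gamma_j(t_j)}\big(\sigma_j\dot v_l(s),\tilde\gamma_j'(t_j)\big)\dif s.
$$
This is positive by (\ref{Pos}), since $\sigma_j\dot v_l(s)$ is close to $\xi_j^\pm$. The claim follows.

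The vertices of each parity are distinct. Indeed, if two of them coincided, their slacks would differ by a constant. Both have minimum zero, so the two vertices would have the same neighbours, which is impossible in a cycle of length $2N\geq6$.

{\bf (Step 6):} Let $\mu,\nu$ be uniform on the even and on the odd vertices. Let $\pi^+,\pi^-$ be the plans given by the two perfect matchings of the cycle, with $\pi^+$ containing the edge $(v_0,v_1^+)$. The weights are Kantorovich potentials, so a plan is optimal exactly when it is carried by the edges of the cycle. These plans form the segment between $\pi^+$ and $\pi^-$. The function
$$
G(t):=N\int f\,\dif(\pi^+-\pi^-)=\sum_{i=0}^{N-1}(-1)^i\big[f(v_i^+,v_{i+1}^+)-f(v_i^-,v_{i+1}^-)\big]
$$
is continuous in $t$. Since $f$ is continuous, we can make $G$ as close as we wish to $\sum_j\sigma_jg_j(t_j)$, uniformly in $t$. By Lemma \ref{Zero}, $G(t)=0$ for some $t$, which we fix.

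The extreme points of $\Pi(\mu,\nu)$ are the finitely many plans induced by bijections. Those other than $\pi^\pm$ have strictly larger cost, and this remains true for $c+\sum_j\theta_jf_j$ when $\theta$ is small. Since $G(t)=0$, the plans $\pi^\pm$ have equal cost for every $\theta$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main2}]
Apply Theorem \ref{Main} to the given cost in the support and to a basis $f_1,\dots,f_k$ of $E$. Both $\pi^+$ and $\pi^-$ are optimal for all costs in an open subset of $E$, which contains $c(\omega)$ with positive probability. On this event choose $\pi^+$ for one kernel and $\pi^-$ for the other. Elsewhere choose the first optimal bijection in a fixed list. Both kernels are measurable, and optimal for every $\omega$.
\end{proof}

The proof of the last theorem rests on the fact that a planar cycle has an orientation. Khuller, Naor and Klein \cite{Kh} used the same fact to order the flows in a finite planar graph.

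\begin{proof}[Proof of Theorem \ref{Main3}]
(b)$\Rightarrow$(c) is clear, and (c)$\Rightarrow$(a) follows from Theorem \ref{Main} applied on $U\times W$.

(a)$\Rightarrow$(b): If $d=1$, then $\p_x\p_yc$ has a fixed sign on a product of small intervals. The monotone or the antitone plan is then the only optimal one.

Let $d=2$. After a linear change of $y$, we have $B=I$ at the given point. Put $q(x,y)=\<x,Ry\>$, where $R$ is the positive rotation by a right angle, and take $f_1=-q$. On a small box $U_1\times W_1$ about the point,
\begin{equation}\label{Ell}
\det\Big(\nabla_x\big[b(x,y)-b(x,y')\big],\ \nabla_x\big[q(x,y)-q(x,y')\big]\Big)\geq\tfrac12|y-y'|^2.
\end{equation}
Let $U\times W$ be as in Lemma \ref{Max}. We order $\mR^2$ lexicographically and write $\mathbf b=(b,q)$.

Let $\pi^1,\pi^2\in\Pi_1$ and $\pi=(\pi^1+\pi^2)/2$. By Kantorovich duality on the compact supports \cite[Theorem 5.10]{Vi}, $\Pi_0$ consists of the plans carried by the contact set $\Gamma_0$ of a pair of continuous potentials. Hence $\pi$ is optimal for the cost which equals $C-q\geq0$ on $\Gamma_0$ and $+\infty$ elsewhere. By \cite[Theorem 1]{Be}, an optimal plan of finite cost for a Borel cost with values in $[0,\infty]$ is carried by a Borel cyclically monotone set. We obtain a Borel set $\Gamma\subset\Gamma_0$ with $\pi(\Gamma)=1$ such that
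\begin{equation}\label{Mon}
\sum_{i=1}^n\mathbf b(x_i,y_i)\geq\sum_{i=1}^n\mathbf b(x_{i+1},y_i),\qquad(x_i,y_i)\in\Gamma,\quad x_{n+1}=x_1.
\end{equation}
Here we used that equality of the first components forces all the pairs on the right into $\Gamma_0$.

{\bf (Step 1):} Let $x\neq x'$, $y\neq y'$ and $H=\mathbf b(\cdot,y')-\mathbf b(\cdot,y)$. Then
\begin{equation}\label{Qc}
H(z)<\max\{H(x),H(x')\}\quad\mbox{for every interior point $z$ of }[x,x']_y.
\end{equation}
This follows from Lemma \ref{Max} unless the first component of $H$ is constant on the arc. In that case the second component is strictly monotone by (\ref{Ell}).

Call $[x,x']_y$ a \emph{$\Gamma$-arc with label $y$} if $(x,y),(x',y)\in\Gamma$ and $x\neq x'$. By (\ref{Mon}), $H(x)\leq H(\tilde x)$ whenever $(x,y),(\tilde x,y')\in\Gamma$. Applying (\ref{Qc}) to $H$ and to $-H$, we see that two $\Gamma$-arcs with different labels can meet only at common endpoints.

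{\bf (Step 2):} We show that the bipartite graph with edge set $\Gamma$ has no cycle. Suppose that $(x_i,y_i),(x_{i+1},y_i)\in\Gamma$ for $i$ modulo $n\geq2$, with the $x_i$ distinct and the $y_i$ distinct. By Step 1, the arcs $\gamma_i=[x_i,x_{i+1}]_{y_i}$ bound a Jordan domain $D\subset U_1$.

Using (\ref{Mon}) in both directions, we get
\begin{equation}\label{Tie}
\sum_i\big[\mathbf b(x_{i+1},y_i)-\mathbf b(x_i,y_i)\big]=0.
\end{equation}
Hence we can add constants to the functions $\mathbf b(\cdot,y_i)$ to obtain functions $\Phi_i=(b_i,q_i)$ with $\Phi_{i-1}(x_i)=\Phi_i(x_i)$ for all $i$. Applying (\ref{Mon}) to $(x_i,y_i),\dots,(x_l,y_l)$ gives $\Phi_l(x_i)\leq\Phi_i(x_i)$. Thus $\Phi_l\leq\Phi_i$ at both ends of $\gamma_i$. By (\ref{Qc}), $\Phi_l<\Phi_i$ in its interior when $l\neq i$.

For $\lambda\geq1$ define
$$
w_i=\frac{\exp(\lambda^2b_i+\lambda q_i)}{\sum_l\exp(\lambda^2b_l+\lambda q_l)},\qquad\alpha=\sum_iw_i\,\dif q_i.
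$$
As $\lambda\to\infty$, we have $w_i\to1$ in the interior of $\gamma_i$. By (\ref{Tie}) and dominated convergence, $\int_{\p D}\alpha\to0$. On the other hand,
$$
\dif\alpha=\lambda^2\sum_{i<l}w_iw_l\,\dif(b_i-b_l)\wedge\dif(q_i-q_l),\qquad|\nabla w_1|\leq C\lambda^2\sum_{l>1}w_1w_l.
$$
Green's formula and (\ref{Ell}) now give $\int_D|\nabla w_1|\to0$. Take a connected Lipschitz subdomain of $D$ whose boundary contains subarcs of $\gamma_1$ and $\gamma_2$. By the Poincar\'e and trace inequalities, the averages of $w_1$ on these subarcs differ by $o(1)$. But they tend to $1$ and $0$, a contradiction.

{\bf (Step 3):} We conclude by an argument of Poincar\'e-Bendixson type. Suppose that $\pi^1\neq\pi^2$. The positive and negative parts of $\pi^1-\pi^2$ have the same marginals, and are carried by disjoint Borel sets $\Gamma^\pm\subset\Gamma$. Sampling alternately from their conditional distributions gives a stationary sequence $(x_n,y_n)_{n\geq0}$ with
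$$
(x_n,y_n)\in\Gamma^+,\qquad(x_{n+1},y_n)\in\Gamma^-\qquad\mbox{almost surely}.
$$
We pass to an ergodic component with the same property. This walk never backtracks, so by Step 2 it never repeats a vertex. By Step 1, the arcs $\gamma_n=[x_n,x_{n+1}]_{y_n}$ form an injective path.

Fix a unit vector $e$. By Sard's theorem, the area formula and Fubini's theorem, for almost every $r$ the line $\tau=\{\<e,\cdot\>=r\}$ almost surely avoids the vertices and meets $\gamma_0$ transversally, and the number of crossings is integrable. Let $\rho^\pm$ be the expected counting measures of the crossings of $\gamma_0$ in the two directions. By the ergodic theorem they have no atoms, since the path visits no point twice. Moreover, they are almost surely the weak limits of the averaged counting measures of $\gamma_0,\dots,\gamma_{n-1}$.

Fix such a path and two of its crossing points $z,z'$. Close the part of the path between them by the segment $[z,z']\subset\tau$. The resulting closed curve is a finite planar graph, so its winding numbers are bounded. The later part of the path meets this curve only by crossing $(z,z')$, and each crossing changes the winding number by $\pm1$ according to its direction. The signed number of these crossings is therefore bounded, and
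$$
(\rho^+-\rho^-)\big((z,z')\big)=0.
$$
The closure of the set of crossing points contains the support of $\rho^++\rho^-$. The continuous distribution function of $\rho^+-\rho^-$ is thus constant on this support, hence everywhere. So $\rho^+=\rho^-$.

For a Borel set $A\subset W$, let $\tau_A$ be the set of points of $\tau$ which are interior to a $\Gamma$-arc with label in $A$. It is analytic, hence universally measurable. By Step 1, a crossing of $\gamma_0$ lies in $\tau_A$ if and only if $y_0\in A$. Consequently
$$
0=(\rho^+-\rho^-)(\tau_A)=\mE\Big[1_A(y_0)\big(1_{\{\<e,x_1\>>r\}}-1_{\{\<e,x_0\>>r\}}\big)\Big].
$$
This holds for every $e$ and almost every $r$. By the Cram\'er-Wold theorem, $(x_0,y_0)$ and $(x_1,y_0)$ have the same law, which contradicts $\Gamma^+\cap\Gamma^-=\emptyset$. Hence $\pi^1=\pi^2$.
\end{proof}

\section{Costs Defining Wasserstein Metrics}

Finally we consider powers of a distance, which are the costs behind the Wasserstein metrics between probability kernels in \cite[Section 4]{Zh}. The conclusion of Theorem \ref{Main} involves only finitely supported measures. So it suffices to verify (H1) or (H2) for the restriction of the cost to a pair of submanifolds.

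\begin{theorem}
The conclusion of Theorem \ref{Main} holds for the following costs:

(i) $|x-y|^p$ on $\mR^d$, where $p>0$, $d\geq2$ and $(d,p)\notin\{(2,1),(2,2)\}$;

(ii) the squared distance on a smooth connected Riemannian manifold which has dimension at least three, or is a surface with a point of negative curvature.
\end{theorem}

\begin{proof}
(i) We take $c=|x-y|^p/p$. Off the diagonal, the mixed Hessian has rank $d$ if $p\neq1$, and rank $d-1$ if $p=1$. Whenever this rank is at least three, (H1) holds on suitable three dimensional slices.

Let $d=2$ and $p\neq1,2$. Put $\gamma=(p-2)/(p-1)$ and $z=\nabla_xc$. For a unit vector $u$,
$$
\nabla_x^2c(u,u)=A(z):=|z|^\gamma+(p-2)|z|^{\gamma-2}\<u,z\>^2.
$$
Condition (MTW) says that $\p_\eta^2A\leq0$ for unit vectors $\eta\perp u$. If $p<2$, then at $z=\eta$ we have $\p_\eta^2A=(2-p)/(p-1)^2>0$. If $p>2$, then at $z=(u+\eta)/\sqrt2$ we have $\p_\eta^2A=\gamma(1+p\gamma/4)>0$. So (H2) holds.

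Let $d=3$ and $p=1$. On the surfaces $\{(x,|x|^2)\}$ and $\{(y,1)\}$, with $x,y\in\mR^2$ small, the cost is
$$
c(x,y)=\sqrt{|x-y|^2+(1-|x|^2)^2}.
$$
At the origin $B=I$, and the third derivatives vanish because $c$ is even. Hence
$$
\fS_{0,0}(e_1,e_2)=-\p_s^2\p_t^2\sqrt{1-s^2+s^4+t^2}\,\Big|_{s=t=0}=-1,
$$
and (H2) holds again.

(ii) The squared distance is smooth and nondegenerate near the diagonal. On the diagonal, its tensor $\fS$ at an orthonormal pair is a positive multiple of the sectional curvature \cite{Lo}.
\end{proof}

\begin{remark}
The exception $(d,p)=(2,2)$ is genuine. There $\fS=0$, so by Theorem \ref{Main3} and scaling, one secondary cost suffices for all compactly supported marginals. For $(d,p)=(2,1)$ the mixed Hessian has rank one, and our results do not decide the question.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Ah-Ki-Mc} Ahmad, N., Kim, H. K. and McCann, R. J.: Optimal transportation, topology and uniqueness. Bull. Math. Sci. 1 (2011), 13--32.

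\bibitem{Am-Pr} Ambrosio, L. and Pratelli, A.: Existence and stability results in the $L^1$ theory of optimal transportation. Lecture Notes in Math. 1813, Springer, 2003, 123--160.

\bibitem{Be} Beiglb\"ock, M., Goldstern, M., Maresch, G. and Schachermayer, W.: Optimal and better transport plans. J. Funct. Anal. 256 (2009), 1907--1927.

\bibitem{Bo-Ma} Bogachev, V. I. and Malofeev, I. I.: Kantorovich problems and conditional measures depending on a parameter. J. Math. Anal. Appl. 486 (2020), 123883.

\bibitem{Co} Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A.: Uniform sampling for matrix approximation. Proceedings of ITCS, 2015.

\bibitem{Fo} Ford, W.: Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

\bibitem{Kh} Khuller, S., Naor, J. and Klein, P.: The lattice structure of flow in planar graphs. SIAM J. Discrete Math. 6 (1993), 477--490.

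\bibitem{Ki-Mc} Kim, Y.-H. and McCann, R. J.: Continuity, curvature, and the general covariance of optimal transportation. J. Eur. Math. Soc. 12 (2010), 1009--1040.

\bibitem{Lo} Loeper, G.: On the regularity of solutions of optimal transportation problems. Acta Math. 202 (2009), 241--283.

\bibitem{MTW} Ma, X.-N., Trudinger, N. S. and Wang, X.-J.: Regularity of potential functions of the optimal transportation problem. Arch. Ration. Mech. Anal. 177 (2005), 151--183.

\bibitem{Mc-Ri} McCann, R. J. and Rifford, L.: The intrinsic dynamics of optimal transport. J. \'Ec. polytech. Math. 3 (2016), 67--98; arXiv:1505.00830.

\bibitem{To} Toneian, D.: Measurable universality and selection in optimal transport. arXiv:2611.37551.

\bibitem{Vi} Villani, C.: Optimal Transport: Old and New. Springer, 2009.

\bibitem{Zh} Zhang, X.: Stochastic Monge-Kantorovich problem and its duality. arXiv preprint, January 2010.

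\end{thebibliography}

\end{document}
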